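# When Is Smoothing Necessary in Consensus-based Optimization? A Sharp Threshold for a Fixed Swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing iterative consensus-based optimization (SICBO) algorithm of Wei and Bian smooths the objective function although it never evaluates a derivative. We ask whether smoothing changes which problems a fixed swarm can solve, and we answer this at zero temperature for every swarm size $N\ge2$. First, the best particle can converge to the minimizer only when the parameters lie on the curve $\mathbb E\log|1-\gamma-\eta|=0$. Second, on this curve every continuous coercive problem is solved almost surely if and only if the dimension is at most two. Third, in higher dimensions smoothing is indispensable: all convex problems are solved if and only if the smoothing parameters satisfy $\sum_k\mu_k/(k+1)=\infty$. Thus $\mu_k=1/\log(k+3)$ succeeds, while every polynomial schedule fails on an explicit least absolute deviations problem. Finally, the same threshold governs the consensus point at low positive temperature near the critical curve.

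## 1 Introduction

Nonsmooth objective functions are common in regression, imaging and learning. A standard treatment replaces $f$ by smooth approximations $\tilde f(\cdot,\mu_k)$ with $\mu_k\downarrow0$ [13]. For a gradient method the purpose is clear. For a method that uses only function values, it is less clear that anything is gained.

Consensus-based optimization (CBO) is such a method [2, 3]. Ha, Jin and Kim [4] analyzed a discrete version in which all particles share the same noise. Wei and Bian [1] combined it with smoothing and obtained the SICBO algorithm
$$
x^{i,k+1}_l=x^{i,k}_l-(\gamma+\eta^k_l)\big(x^{i,k}_l-\bar x^{\star,k}_l\big),\qquad
\bar x^{\star,k}=\frac{\sum_{i=1}^N x^{i,k}e^{-\beta\tilde f(x^{i,k},\mu_k)}}{\sum_{i=1}^N e^{-\beta\tilde f(x^{i,k},\mu_k)}},\tag{1.1}
$$
where the $\eta_l^k\sim\mathcal N(0,\zeta^2)$ are independent. For $(1-\gamma)^2+\zeta^2<1$ they prove convergence to a consensus point $x_\infty$. Under a further condition on the parameters and initial data, they bound $\operatorname{ess\,inf}f(x_\infty)$. Smoothing enters as a tool for that proof, since (1.1) makes sense with $\tilde f=f$. This suggests the following question.

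> Can a fixed swarm solve a problem with smoothing that it cannot solve without it? If so, how slowly must $\mu_k$ decrease?

The results known to us do not address this question. Consensus for fixed $N$ is studied in [5, 7], and the recent common-noise analysis [8] again bounds an essential infimum. The global convergence theorems of [9, 10], and those for modified dynamics in [11, 12], let $N$ grow with the required accuracy. The closest work is that of Byeon, Ha and Won [6]. With independent noises, they replace $\bar x^{\star,k}$ by the best particle and use the monotonicity of its value (see also [5]). They obtain accuracy $\epsilon$ with probability at least $1-(1-P_\epsilon)^N$, for some $P_\epsilon>0$, when the initial law has a minimizer in its support.

Outside CBO, it is classical that a search along fixed directions can stall at a kink [14], and smoothing is a known remedy [15, 16]. Those methods coordinate the step size with $\mu_k$. Elitist evolution strategies, whose premature convergence is studied in [17, 18], also adapt their step sizes. In (1.1) the widths of the swarm receive no feedback from $f$ or $\mu_k$, so a different analysis is needed.

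We consider
$$\min_{x\in\mathbb R^d}f(x),\tag{1.2}$$
where $f:\mathbb R^d\to\mathbb R_+$ is continuous and coercive with a unique minimizer $x^*$. We mainly take $\beta=\infty$; the experiments in [1] use values up to $\beta=10^{20}$. We say that (1.2) is *solved* if the best particle converges to $x^*$ almost surely. Put
$$\chi=\mathbb E\log|1-\gamma-\eta^0_1|.$$
Our contributions hold for every fixed $N\ge2$ and every absolutely continuous initial law.

- If $\chi\ne0$, convergence to $x^*$ has probability zero (Theorem 4.1). If $\chi=0$, every problem (1.2) is solved exactly when $d\le2$ (Theorem 5.4).
- If $\chi=0$ and $d\ge3$, all convex problems with standard convex smoothing are solved exactly when $\sum_k\mu_k/(k+1)=\infty$ (Theorem 5.4). This is the main result. Theorem 5.2 gives its counterpart for nonconvex and non-Lipschitz functions.
- The threshold carries over to the consensus point of (1.1) when $\beta\to\infty$ and then $\chi\uparrow0$ (Theorem 5.6).

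The threshold resembles logarithmic cooling in simulated annealing [19], but its cause is different. The logarithms of the $d$ widths of the swarm form a random walk. When $d\ge3$ this walk is transient, so eventually the widths are never all useful at once. The swarm must then advance by alternating between coordinates, and it completes only about $\log n$ sweeps in $n$ iterations. Along a smoothed kink, each sweep gains an amount of order $\mu_k$.

Section 2 collects preliminaries, and Section 3 describes the algorithm. Section 4 treats $\chi\ne0$, and Section 5 proves the threshold. Sections 6 and 7 contain examples and conclusions.

## 2 Notations and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,a)$ for a closed ball, $e_l$ for a coordinate vector, $\mathbf 1=(1,\dots,1)^{\mathrm T}$, and $\mathbb I$ for an indicator. We put $Q=(-4,-3)^d$. The constant $C$ may change from line to line.

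**Definition 2.1** (cf. [1, 20]). A function $\tilde f:\mathbb R^d\times(0,\bar\mu]\to\mathbb R$ is a *smoothing function of $f$ with exponent* $q\in[0,1)$ if:

1. it is $C^1$ in $x$ and differentiable in $\mu$, and $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$;
2. for some $\kappa>0$, we have $|\partial_\mu\tilde f(x,\mu)|\le\kappa\mu^{-q}$ for all $x$ and $\mu$;
3. for each bounded set there is $\nu>0$ such that $\nabla_x\tilde f(\cdot,\mu)$ is $\nu\mu^{-1-q}$-Lipschitz on that set for all $\mu$.

Unlike [1], we take $\kappa$ uniform in $x$, because the swarm will be unbounded. Every convex Lipschitz function has a convex smoothing function with $q=0$, obtained by mollification.

**Example 2.2.** As in [1], let $\varphi(s,\mu)=|s|$ for $|s|>\mu$, and $\varphi(s,\mu)=s^2/(2\mu)+\mu/2$ otherwise. For $0<\varepsilon\le1$ and $T\ge1$, define
$$
r(x)=\sum_{i<j}|x_i-x_j|,\qquad \Phi_T(x)=r(x)+\varepsilon|x_1-T|.\tag{2.1}
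$$
The function $\Phi_T$ is convex, coercive and $d^2$-Lipschitz, with unique minimizer $T\mathbf 1$. Replacing each absolute value by $\varphi(\cdot,\mu)$ gives a convex smoothing function $\tilde\Phi_T$ with $q=0$. It is nondecreasing in $\mu$, and $0\le\tilde\Phi_T(\cdot,\mu)-\Phi_T\le d^2\mu/2$.

We use the following standard facts [21].

- *Lévy's zero–one law:* $\mathbb P(H\mid\mathcal F_k)\to\mathbb I_H$ a.s. for $H\in\sigma(\bigcup_k\mathcal F_k)$.
- *Conditional Borel–Cantelli lemma:* events $H_k\in\mathcal F_{k+1}$ occur infinitely often a.s. on $\{\sum_k\mathbb P(H_k\mid\mathcal F_k)=\infty\}$.
- *Hewitt–Savage law:* an event invariant under finite permutations of an i.i.d. sequence has probability $0$ or $1$.

Let $\zeta>0$ and $A^k_l=1-\gamma-\eta^k_l$, and let $A$ denote a variable with this law. For deterministic $S^0\in\mathbb R^d$, define
$$
s^k_l=\prod_{m<k}A^m_l,\qquad S^k_l=S^0_l+\log|s^k_l|,\qquad \rho_k=1+\|S^k\|_\infty .
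$$
Unless stated otherwise, $S^0=0$. The variable $\log|A|$ has mean $\chi$, finite positive variance and a bounded density.

**Lemma 2.3.** *Suppose $\chi=0$.*

(i) *If $d\le2$ and $S^0=0$, then $\|S^k\|_\infty\le1$ infinitely often, a.s.*

(ii) *If $d\ge3$, then $\mathbb E\rho_k^{-2}\le C/(k+1)$ uniformly in $S^0$. Moreover, $\Theta(S^0):=\sum_{k\ge0}\mathbb E\rho_k^{-4}$ is finite and tends to $0$ as $\|S^0\|\to\infty$.*

(iii) *Let $U\subset\mathbb R^d$ be open and connected, $K\subset U$ compact, and $V\subset U$ open and nonempty. There is $p>0$ such that, for all large integers $R$ and all $S^0\in RK$,*
$$\mathbb P\big(S^m\in RU\text{ for }0\le m\le R^2,\ S^{R^2}\in RV\big)\ge p.$$

(iv) *Let $S^0=0$ and $E_j=\{S^{4^j}\in2^jQ\}$. If $a_j\ge0$ and $\sum_ja_j=\infty$, then $\sum_ja_j\mathbb I_{E_j}=\infty$ a.s.*

*Proof.* (i) This is the Chung–Fuchs recurrence theorem for centered walks of finite variance [21].

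(ii) By the local limit theorem for bounded densities [22, Ch. VII], the density of $(S_1^k,S_2^k,S_3^k)$ is at most $Ck^{-3/2}$ for $k\ge1$. Hence
$$\mathbb E\rho_k^{-2}\le k^{-1}+Ck^{-3/2}\int_{u\in\mathbb R^3,\ \|u\|_\infty\le\sqrt k}\|u\|_\infty^{-2}\,du\le C/k.$$
Since $(1+\|u\|_\infty)^{-4}$ is integrable on $\mathbb R^3$, we also have $\mathbb E\rho_k^{-4}\le Ck^{-3/2}$. Dominated convergence gives the limit.

(iii) Otherwise the probabilities tend to zero along a sequence with $R\to\infty$ and $S^0/R\to y\in K$. The continuous paths $[0,1]\to U$ ending in $V$ form an open set that contains a path starting at $y$. Brownian motion from $y$ gives this set positive probability. This contradicts Donsker's theorem and the portmanteau theorem.

(iv) The central limit theorem gives $\mathbb P(E_j)\to p>0$. By the Hewitt–Savage law, $Z=\sum_ja_j\mathbb I_{E_j}$ is either a.s. finite or a.s. infinite. In the first case, choose $M$ with $\mathbb P(Z>M)\le p/2$. Then
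$$M\ge\mathbb E[Z;Z\le M]=\sum_ja_j\mathbb P(E_j\cap\{Z\le M\})=\infty,$$
a contradiction. ∎

## 3 The SICBO algorithm at zero temperature

The following assumption is in force throughout.

**Assumption 1.** We have $N\ge2$, $\gamma>0$, $\zeta>0$, and $\bar\mu\ge\mu_k\downarrow0$ with $\mu_k>0$. The initial points are i.i.d., have an absolutely continuous law, and are independent of the noise.

Adding a constant to $\tilde f(\cdot,\mu_k)$ does not change (1.1). By Definition 2.1, the functions $f_k=\tilde f(\cdot,\mu_k)+\kappa\mu_k^{1-q}/(1-q)$ satisfy
$$f\le f_{k+1}\le f_k\le f+\sigma_k,\qquad\sigma_k\to0,\tag{3.1}$$
with $\sigma_k=2\kappa\mu_k^{1-q}/(1-q)$. We call any sequence of continuous functions satisfying (3.1) *admissible*, and we allow any such sequence in place of $\tilde f(\cdot,\mu_k)$. The choice $f_k=f$ is the algorithm without smoothing.

**Algorithm 1 (SICBO with $\beta=\infty$).** For $k=0,1,\dots$:

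1. Let $J_k$ be the smallest index minimizing $f_k(x^{i,k})$, and call $z^k=x^{J_k,k}$ the *leader*.
2. Draw $\eta^k_1,\dots,\eta^k_d$.
3. Set $x^{i,k+1}_l=z^k_l+A^k_l(x^{i,k}_l-z^k_l)$ for all $i$ and $l$.

For $D\ge1$, call the initial data *$D$-regular* if $\|x^{i,0}\|\le D$ and $D^{-1}\le|x^{i,0}_l-x^{j,0}_l|\le D$ for all $i\ne j$ and all $l$. Almost surely the data are $D$-regular for some $D$, and $x_1^{i,0}\ne x_1^*$ for all $i$. Up to and including Theorem 5.3, we condition on such data. We write $\mathcal F_k=\sigma(A^0,\dots,A^{k-1})$.

**Lemma 3.1.** *For every $\beta\in(0,\infty]$ we have $x^{i,k}_l-x^{j,k}_l=s^k_l(x^{i,0}_l-x^{j,0}_l)$, and hence*
$$D^{-1}e^{S^k_l}\le|x^{i,k}_l-x^{j,k}_l|\le De^{S^k_l}\qquad(i\ne j).\tag{3.2}$$
*In Algorithm 1, either $z^{k+1}=z^k$ or*
$$D^{-1}e^{S^{k+1}_l}\le|z^{k+1}_l-z^k_l|\le De^{S^{k+1}_l}\quad\text{for every }l.\tag{3.3}$$
*The values $F_k=f_k(z^k)$ decrease to a limit $F_\infty$. The leader stays in the compact set $\mathcal X=\{f\le F_0\}$, and $z^k\to x^*$ if and only if $F_\infty=f(x^*)$.*

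*Proof.* The identity follows by subtracting two updates, as in [1, 4]. Since $x^{J_k,k+1}=z^k$, we obtain (3.3) from (3.2), and also $F_{k+1}\le f_{k+1}(z^k)\le F_k$. The remaining claims follow from $f(z^k)\le F_k\le f(z^k)+\sigma_k$, coercivity and the uniqueness of $x^*$. ∎

## 4 Global consensus and the critical curve

We first show that only the parameters with $\chi=0$ can solve a problem exactly.

**Theorem 4.1.** (i) *If $\chi<0$, then for every $\beta\in(0,\infty]$ all particles converge a.s. to a common point $x_\infty$.*

(ii) *If $\chi\ne0$, then Algorithm 1 satisfies $\mathbb P(z^k\to x^*)=0$ for every $f$ and every admissible sequence.*

*Proof.* (i) The weighted average lies in the convex hull of the particles, so
$$|x^{i,k+1}_l-x^{i,k}_l|\le D|1-A_l^k||s_l^k|\le D(|s^k_l|+|s^{k+1}_l|).\tag{4.1}$$
The right side is a.s. summable by the strong law of large numbers. The limits coincide by (3.2).

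(ii) At each step the current leader stays in place, and the first coordinate of every other particle has a conditional density. By induction, $z_1^k\ne x_1^*$ for all $k$, a.s.

If $\chi>0$, then $S_1^k\to\infty$. By (3.3) and the boundedness of $\mathcal X$, the sequence $z^k$ is eventually constant, which proves the claim.

Let $\chi<0$, $H=\{z^k\to x^*\}$ and $u_k=(x_1^*-z_1^k)/s_1^k\ne0$. On $H$, (3.3) gives $|u_k|\le DW_k$, where
$$W_k=\sum_{n>k}|s_1^n/s_1^k|=|A_1^k|(1+W_{k+1})<\infty .$$
The variable $W_k$ is independent of $\mathcal F_k$ and has the law of $W_0$. This law charges every interval $(0,a)$. Since $\mathbb P(H\mid\mathcal F_k)\to1$ a.s. on $H$, it follows that $u_k\to0$ a.s. on $H$.

It remains to show that $u_k\to0$ has probability zero. We have
$$u_{n+1}=u_n/A_1^n-\big(x_1^{J_{n+1},0}-x_1^{J_n,0}\big).\tag{4.2}$$
Let $0<\delta<1/(2D)$, and suppose $|u_k|<\delta$. Put $v_n=u_ks_1^k/s_1^n$, so that $|v_n|\to\infty$. Let $\tau$ be the first $n>k$ with $|v_n|\ge\delta$.

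On $\{\tau>n\}$, put $t=|v_n|/\delta\in(0,1)$. Then $\tau=n+1$ means $|A_1^n|\le t$, while $|v_{n+1}|>1/(2D)$ means $|A_1^n|<2D\delta t$. The density of $A$ is bounded above and away from zero on $[-1,1]$. So we can fix $\delta$ such that the second event has at most half the probability of the first, for every $t\in(0,1)$. Summing over $n$ gives
$$\mathbb P\big(|v_\tau|\le1/(2D)\mid\mathcal F_k\big)\ge1/2.$$

On this event there are two cases. If the leader does not change up to time $\tau$, then $|u_\tau|=|v_\tau|\ge\delta$. If it first changes at a time $n\le\tau$, then (4.2) gives $|u_n|\ge1/D-|v_n|\ge\delta$. Hence $\mathbb P(\sup_{n\ge m}|u_n|\ge\delta\mid\mathcal F_k)\ge1/2$ for all $k\ge m$. Lévy's law now gives $\limsup_n|u_n|\ge\delta$ a.s. ∎

**Remark 4.2.** Jensen's inequality gives $2\chi\le\log((1-\gamma)^2+\zeta^2)$, so the parameters used in [1] have $\chi<0$. Also, $\chi$ is continuous in $\zeta>0$ and tends to infinity with $\zeta$. Hence every $\gamma\in(0,2)$ has a critical $\zeta$. At $\chi=0$ the widths keep fluctuating, so the swarm does not reach consensus even when its leader converges.

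## 5 Convergence analysis and error estimation

In this section $\chi=0$. Sections 5.1 and 5.2 concern Algorithm 1.

### 5.1 Convergence analysis

The basic lemma says that a very narrow swarm tests any prescribed coordinate step with probability bounded below. Its proof uses (3.2) and (3.3), but not the value of $S^0$.

**Lemma 5.1.** *For $\delta\in(0,1)$ there are $p_\delta>0$ and $R_\delta$, depending only on $\delta,d,D,\gamma,\zeta$, with the following property. Let an integer $R\ge R_\delta$, an index $l$ and a number $h$ be $\mathcal F_k$-measurable, and suppose*
$$S^k\in RQ,\qquad e^{-R}\le|h|\le e^R.$$
*Put $U=\{y:-5<y_l<3,\ -5<y_j<-2\text{ for }j\ne l\}$. Given $\mathcal F_k$, with probability at least $p_\delta$ there are $n\in(k,k+R^2+1]$ and $i$ such that*
$$x^{i,n}\in B(z^k+he_l,\delta|h|)\qquad\text{and}\qquad S^m\in RU\ \text{ for }k\le m<n.$$

*Proof.* All probabilities are conditional on $\mathcal F_k$. Let $\tau$ be the first $m>k$ with $e^{S_l^m}\ge|h|$. Apply Lemma 2.3(iii) with $K=\overline Q$ and $V=U\cap\{y_l>2\}$. With probability at least $p>0$,
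$$\tau\le k+R^2\quad\text{and}\quad S^m\in RU\text{ for }k\le m\le\tau.\tag{5.1}$$

The Gaussian tail gives a constant $C_0\ge1$ such that $\mathbb E[|A|;|A|\ge t]\le C_0t\,\mathbb P(|A|\ge t)$ for $t\ge1$. Apply this with $t=|h|e^{-S_l^m}$ on $\{\tau>m\}$ and sum over $m$. This gives $\mathbb E e^{S_l^{\tau\wedge n}}\le C_0|h|$ for all $n\ge k$. On the other hand,
$$\mathbb E e^{S_l^{\tau\wedge n}}-e^{S_l^k}=(\mathbb E|A|-1)\,\mathbb E\sum_{k\le m<\tau\wedge n}e^{S_l^m},$$
and $\mathbb E|A|>e^\chi=1$. Thus $\mathbb E\sum_{m=k}^\tau e^{S_l^m}\le C|h|$. By Markov's inequality there is a constant $M$ such that, with probability at least $p/2$, both (5.1) and $\sum_{m=k}^\tau e^{S_l^m}\le M|h|$ hold.

This event belongs to $\mathcal F_\tau$. On it, take $i\ne J_\tau$ and put $v=x^{i,\tau}-z^\tau$. By (3.2) and (3.3),
$$|z_l^\tau-z_l^k|\le DM|h|,\qquad |h|/D\le|v_l|\le DM|h|,$$
$$|z_j^\tau-z_j^k|\le DR^2e^{-2R},\qquad|v_j|\le De^{-2R}\quad(j\ne l).$$
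So $b=(z_l^k+h-z_l^\tau)/v_l$ satisfies $|b|\le D(DM+1)$. Given $\mathcal F_\tau$, the event
$$|A_l^\tau-b|\le\delta/(2DM),\qquad|A_j^\tau|\le1\quad(j\ne l)$$
therefore has probability bounded below by a positive constant. When it occurs,
$$\|x^{i,\tau+1}-z^k-he_l\|\le\delta|h|/2+\sqrt d\,D(R^2+1)e^{-2R}\le\delta|h|$$
for large $R$. Take $n=\tau+1$. ∎

**Theorem 5.2.** *For every admissible sequence, the following statements hold almost surely.*

(i) *If $d\le2$, then $z^k\to x^*$.*

(ii) *For every $d$, some accumulation point $\hat z$ of $\{z^k\}$ satisfies $f(\hat z)\le f(\hat z+he_l)$ for all $l$ and all $h\in\mathbb R$.*

(iii) *Suppose that $f_k$ comes from a smoothing function with exponent $q$, and that*
$$\sum_{k\ge0}\frac{\mu_k^{1+q}}{k+1}=\infty.\tag{5.2}$$
*Then $\liminf_k\|\nabla_x\tilde f(z^k,\mu_k)\|=0$. If $\tilde f$ is also convex in $x$, then $z^k\to x^*$.*

*Proof.* (i) Fix $\delta>0$. Suppose $\|S^k\|_\infty\le1$ and $i\ne J_k$. Given $\mathcal F_k$, the coordinates of $x^{i,k+1}$ are independent Gaussians. Their means are uniformly bounded, and their standard deviations lie in $[\zeta/(eD),\zeta eD]$. So $x^{i,k+1}\in B(x^*,\delta)$ with conditional probability bounded below.

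By Lemma 2.3(i) and the conditional Borel–Cantelli lemma, this ball is visited infinitely often. Hence $F_\infty\le\max_{B(x^*,\delta)}f$. Now let $\delta\downarrow0$ along a sequence.

Parts (ii) and (iii) share one argument. Write $k=4^j$. Fix $\delta\in(0,1)$, events $H_j\in\mathcal F_{4^j}$, and numbers $a_j\ge0$ with $\sum_ja_j=\infty$. Suppose that for all large $j$ with $a_j>0$ we can choose $l$ and $h$ measurably on $H_j$ so that
$$e^{-2^j}\le|h|\le e^{2^j},\qquad f_k\le F_k-a_j\ \text{ on }B(z^k+he_l,\delta|h|).\tag{5.3}$$
Since $f_n\le f_k$ for $n\ge k$, Lemma 5.1 with $R=2^j$ gives, for large $j$,
$$\mathbb E[F_{4^j}-F_{4^{j+1}}]\ge p_\delta a_j\mathbb P(H_j\cap E_j).$$
The left sides are summable, so $\sum_ja_j\mathbb I_{H_j\cap E_j}<\infty$ a.s. By Lemma 2.3(iv),
$$\text{almost surely, }H_j\text{ fails for infinitely many }j.\tag{5.4}$$

(ii) The function $\Gamma(z)=\sup_{l,h}[f(z)-f(z+he_l)]$ is nonnegative and lower semicontinuous. Fix $\epsilon>0$ and let $H_j=\{\Gamma(z^k)>3\epsilon\}$. On $H_j$, choose $l$ and a rational $h$ with $f(z^k+he_l)<f(z^k)-3\epsilon$.

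Both points lie in $\mathcal X$. By uniform continuity, $|h|$ lies between two positive constants, and for a small fixed $\delta$ we have $f\le f(z^k)-2\epsilon$ on the ball in (5.3). Thus (5.3) holds with $a_j=\epsilon$ for large $j$. Since $\epsilon$ is arbitrary, (5.4) gives $\liminf_k\Gamma(z^k)=0$. Compactness and lower semicontinuity finish the proof.

(iii) Take $\nu$ from Definition 2.1 for a ball containing the $2$-neighborhood of $\mathcal X$. Fix $\epsilon>0$, and put $G=\nabla f_k(z^k)$ and $H_j=\{\|G\|>\epsilon\}$. Choose $l$ with $|G_l|\ge\|G\|/\sqrt d$, and set
$$b_j=\frac{\epsilon\mu_k^{1+q}}{8\nu\sqrt d},\qquad h=-b_j\operatorname{sign}G_l,\qquad\delta=\frac1{2\sqrt d}.$$
For large $j$ we have $b_j\le1$. On $H_j$, every $x\in B(z^k+he_l,\delta|h|)$ then satisfies
$$f_k(x)\le F_k-\frac{b_j\|G\|}{2\sqrt d}+2\nu\mu_k^{-1-q}b_j^2\le F_k-\frac{\epsilon b_j}{4\sqrt d}.$$
Let $a_j=\epsilon b_j/(4\sqrt d)$ if $b_j\ge e^{-2^j}$, and $a_j=0$ otherwise. Since $\mu_k$ is nonincreasing, (5.2) implies $\sum_jb_j=\infty$. The discarded terms are summable, so $\sum_ja_j=\infty$. Now (5.4) proves the first claim.

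In the convex case, $F_k\le f(x^*)+\sigma_k+\|\nabla f_k(z^k)\|\operatorname{diam}\mathcal X$ for every $k$. Hence $F_\infty=f(x^*)$. ∎

### 5.2 Error estimate from below

We now bound the progress that any smoothing can produce on problem (2.1). For large $T$ the initial objective value is close to $\varepsilon T$, and the optimal value is $0$.

**Theorem 5.3.** *Let $d\ge3$ and $D\ge1$. There are $\varepsilon\in(0,1/16]$, $C<\infty$ and a function $\omega(T)\to0$ as $T\to\infty$, all depending only on $d,D,\gamma,\zeta$, with the following property. For $f=\Phi_T$, all $D$-regular initial data, every admissible sequence and every $n\le\infty$,*
$$
\mathbb P\Big(\inf_{k\le n}f(z^k)\le\frac{\varepsilon T}2\Big)\le\frac CT\sum_{k\le n}\frac{\sigma_k}{k+1}+\omega(T).\tag{5.5}
$$

*Proof.* Replacing $f_k$ by $f$ and $\sigma_k$ by $0$ for $k>n$ reduces the claim to $n=\infty$.

Divide all positions, function values and $\sigma_k$ by $T$. Then $f(x)=r(x)+\varepsilon|x_1-1|$ and $\|z^0\|\le D/T$. Relations (3.2) and (3.3) hold with the same $D$ and with $S^0=-(\log T)\mathbf 1$. In these units, put
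$$
\Lambda=\sum_k\frac{\sigma_k}{k+1},\quad\Theta=\Theta(S^0),\quad r_k=r(z^k),\quad
\Delta=\mathbb E[F_0-F_\infty],\quad Y=\sum_k\mathbb E\frac{r_k}{\rho_k^2}.
$$
We may assume $\Lambda\le1$ and $T\ge d^2D$, since otherwise (5.5) holds by enlarging $C$ or $\omega$. Then
$$\varepsilon-d^2D/T\le F_0\le\varepsilon+d^2D/T+\Lambda\le3.\tag{5.6}$$
Let $L\ge1$ bound the diameter of $\{f\le3\}$. For now $\varepsilon\in(0,1/16]$ is arbitrary. The constants $C_1$ and $C_2$ below do not depend on $\varepsilon$, whereas $C$ may.

Step 1 shows that distance from the line $\mathbb R\mathbf 1$ forces a decrease of $F_k$. Step 2 shows that travel along the line requires such distance. For small $\varepsilon$, the two estimates together bound $\Delta$.

**Step 1: $Y\le C_1\Delta+C(\Lambda+\Theta)$.**

Fix $k$, condition on $\mathcal F_k$, and put $R=\lfloor\|S^k\|_\infty/3\rfloor$. Let $R_1\ge3$ be a large constant, which may depend on $\varepsilon$. Suppose first that
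$$R\ge R_1\qquad\text{and}\qquad r_k\ge8d^2(\sigma_k+e^{-R}).\tag{5.7}$$
We claim that, with probability at least $p_*>0$ independent of $\varepsilon$, there is $n'\in(k,k+2R^2+1]$ with
$$F_k-F_{n'}\ge\frac{r_k}{8d^2},\qquad 2R<\|S^m\|_\infty<5R\quad(k\le m<n').\tag{5.8}$$

For some $j$, the point $S^k/R$ belongs to the compact set
$$K_j=\{y\in[-4,4]^d:\ y_j\le-3\text{ or }\max\nolimits_ly_l\ge3\}.$$
Both $K_j$ and $Q$ lie in the open set
$$U_j=\{y\in(-5,5)^d:\ y_j<-2\text{ or }\max\nolimits_ly_l>2\}.$$
This set is connected. Indeed, its convex pieces $\{y_l>2\}$ meet each other, and those with $l\ne j$ meet the piece $\{y_j<-2\}$. By Lemma 2.3(iii), with probability at least $p>0$ the walk stays in $RU_j$ until $k'=k+R^2$, and $S^{k'}\in RQ$.

On this event the $j$th coordinate of the leader barely moves. If $\max_lS_l^m>2R$ and $e^{2R}>DL$, then (3.3) forces $z^m=z^{m-1}$. If instead $S_j^m<-2R$, then $|z_j^m-z_j^{m-1}|\le De^{-2R}$. For $R_1$ large we obtain $|z_j^{k'}-z_j^k|\le e^{-R}$. There are two cases.

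*Case 1: $r_{k'}\le r_k/2$.* Since $|x_1-x_j|\le r(x)$, we have $|z_1^{k'}-z_1^k|\le r_{k'}+e^{-R}+r_k\le2r_k$. Therefore
$$F_k-F_{k'}\ge f(z^k)-f(z^{k'})-\sigma_k\ge r_k/2-2\varepsilon r_k-\sigma_k\ge r_k/4,$$
and (5.8) holds with $n'=k'$.

*Case 2: $r_{k'}>r_k/2$.* Let $a$ be a median of the coordinates of $z^{k'}$. Let $z_l^{k'}$ be a coordinate farthest from $a$, and put $h=a-z_l^{k'}$. Then $r_{k'}/d^2\le|h|\le r_{k'}\le3$, so $e^{-R}\le|h|\le e^R$.

Moving this coordinate to $a$ shortens its distance to at least $d/2$ coordinates by $|h|$ each. It lengthens at most $d/2-1$ other distances, by at most $|h|$ each. Thus $f(z^{k'}+he_l)\le f(z^{k'})-(1-\varepsilon)|h|$. With $\delta=1/(4d^2)$, the Lipschitz bound gives
$$f\le f(z^{k'})-|h|/2\le F_k-r_k/(4d^2)\quad\text{on }B(z^{k'}+he_l,\delta|h|).$$
Since $\sigma_k\le r_k/(8d^2)$, Lemma 5.1 at time $k'$ yields (5.8) with conditional probability at least $p_\delta$. This proves the claim with $p_*=p\,p_\delta$.

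Write $k\prec m$ if $0\le m-k\le\rho_m^2$ and $\rho_m\le2\rho_k$. Every index $m$ in (5.8) satisfies $k\prec m$. If (5.7) fails, then $r_k\le8d^2\sigma_k+C\rho_k^{-2}$, because $r_k\le3$ and $\rho_k\le3R+4$. So in all cases
$$r_k\le\frac{8d^2}{p_*}\,\mathbb E\Big[\sum_{m:\,k\prec m}(F_m-F_{m+1})\,\Big|\,\mathcal F_k\Big]+8d^2\sigma_k+C\rho_k^{-2}.$$
Multiply by $\rho_k^{-2}$, take expectations and sum over $k$. For each $m$,
$$\sum_{k:\,k\prec m}\rho_k^{-2}\le(\rho_m^2+1)\cdot4\rho_m^{-2}\le8.$$
Together with Lemma 2.3(ii), this proves Step 1 with $C_1=64d^2/p_*$.

**Step 2: $\Delta\le\varepsilon C_2Y+C(\Lambda+\Theta+1/T)$.**

We measure the position along the line by an average that favors the coordinates that cannot move. Define
$$w_l(y)=\frac{1+y_l^4}{\sum_j(1+y_j^4)},\qquad g_k=\sum_lw_l(S^k)z_l^k .$$
The weights sum to one, so
$$g_{k+1}-g_k=\sum_lw_l(S^{k+1})(z_l^{k+1}-z_l^k)+\sum_l\big(w_l(S^{k+1})-w_l(S^k)\big)(z_l^k-z_1^k).\tag{5.9}$$

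For the first sum, we use $|z_l^{k+1}-z_l^k|\le DL^2e^{-|S_l^{k+1}|}$. This is immediate from (3.3) if $S_l^{k+1}\le0$. Otherwise, a move has length at most $L$ and requires $e^{S_l^{k+1}}\le DL$, which gives the same bound. Since $w_l(y)e^{-|y_l|}\le C(1+\|y\|_\infty)^{-4}$, the first sum is at most $C\rho_{k+1}^{-4}$.

For the second sum, put $\rho=1+\|y\|_\infty$. The gradient and Hessian of $w_l$ at $y$ are $O(\rho^{-1})$ and $O(\rho^{-2})$, with constants depending only on $d$. Hence
$$|w_l(y+\xi)-w_l(y)-\nabla w_l(y)^{\mathrm T}\xi|\le C_d\|\xi\|^2/\rho^2\qquad\text{for all }\xi.$$
This follows from Taylor's theorem when $\|\xi\|\le\rho/2$, and from $0\le w_l\le1$ and the gradient bound otherwise. The increments of $S^k$ are centered with finite variance. Also, $z_l^k-z_1^k$ is $\mathcal F_k$-measurable with modulus at most $r_k$. So the conditional mean of the second sum is at most $C_2r_k\rho_k^{-2}$.

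Summing (5.9) gives $\mathbb Eg_m\le D/T+C\Theta+C_2Y$ for every $m$. Since $|g_m-z_1^m|\le r_m$,
$$F_m\ge r_m+\varepsilon(1-z_1^m)\ge\varepsilon(1-g_m).$$
Now (5.6) proves Step 2.

**Step 3: conclusion.**

Fix $\varepsilon=\min\{1/16,\,1/(2C_1C_2)\}$. Since $\Delta\le3$ is finite, Steps 1 and 2 give $\Delta\le C(\Lambda+\Theta+1/T)$. For every $k$ we have $f(z^k)\ge F_k-\sigma_0\ge F_\infty-\Lambda$. By (5.6),
$$\sup_k\big(\varepsilon-f(z^k)\big)\le F_0-F_\infty+\Lambda+d^2D/T.$$
Markov's inequality bounds the probability in (5.5) by $C(\Lambda+\Theta+1/T)$. Finally, $\Theta\to0$ as $T\to\infty$ by Lemma 2.3(ii). ∎

We can now answer the question of the introduction.

**Theorem 5.4.** *Fix $N$, $\gamma$, $\zeta$, $\{\mu_k\}$ and the initial law as in Assumption 1, with no restriction on $\chi$.*

(i) *Algorithm 1 solves (1.2) for every $f$ and every smoothing function if and only if $\chi=0$ and $d\le2$.*

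(ii) *Algorithm 1 solves (1.2) for every convex $f$ and every smoothing function that is convex in $x$ and has $q=0$ if and only if $\chi=0$ and*
$$d\le2\qquad\text{or}\qquad\sum_{k\ge0}\frac{\mu_k}{k+1}=\infty .$$

*Proof.* Sufficiency follows from Theorem 5.2, and $\chi=0$ is necessary by Theorem 4.1. Let $\chi=0$ and $d\ge3$. Choose $D$ such that the initial data are $D$-regular with positive probability.

For (ii), suppose the series converges. The sequence $f_k=\tilde\Phi_T(\cdot,\mu_k)$ is admissible with $\sigma_k=d^2\mu_k/2$. The right side of (5.5) with $n=\infty$ then tends to zero as $T\to\infty$. So $\Phi_T$ is not solved for large $T$.

For (i), let $T\ge4D$. Take a smooth coercive $f\ge0$ with unique minimizer $T\mathbf 1$ and with $\{f\le1\}=B(0,D)\cup B(T\mathbf 1,D)$, and let $\tilde f=f$. For $D$-regular data the leader starts in the first ball, and it can reach the second only in a single move. By (3.3), this requires $\|S^k-(\log T)\mathbf 1\|_\infty\le\log(2D)$ for some $k$. The probability of that event is at most $(1+\log(2D))^4\,\Theta(-(\log T)\mathbf 1)$, which tends to zero. ∎

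**Remark 5.5.** (a) By choosing $D$ and then $T$ large, the failure probability in both examples can be made arbitrarily close to one. Taking $\sigma_k=0$ in (5.5) shows the same for $\Phi_T$ without smoothing.

(b) Condition (5.2) is sharp for every $q\in[0,1)$. Indeed, $\tilde\Phi_T(x,\mu^{1+q})$ is a convex smoothing function with exponent $q$, and it gives an admissible sequence with $\sigma_k=d^2\mu_k^{1+q}/2$.

(c) Convergence can be very slow. For any fixed schedule and large $T$, (5.5) shows that reaching the value $\varepsilon T/2$ with probability $1/2$ using $\tilde\Phi_T$ takes at least $e^{cT}$ iterations, for some $c>0$.

### 5.3 The consensus point at finite $\beta$

We return to (1.1). Let $(\gamma,\zeta)$ satisfy $\chi=0$. For $c\in(0,1)$, use the parameters $\gamma_c=1-c(1-\gamma)$ and $\zeta_c=c\zeta$. This replaces each multiplier $A_l^k$ by $cA_l^k$, and $\chi$ by $\log c<0$. By Theorem 4.1 the swarm has a consensus point $x_\infty^{c,\beta}$.

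**Theorem 5.6.** (i) *Suppose that all level sets of all $f_k$ have Lebesgue measure zero, and that Algorithm 1 solves (1.2) at $c=1$. Then for every $\delta>0$,*
$$\lim_{c\uparrow1}\limsup_{\beta\to\infty}\mathbb P\big(\|x_\infty^{c,\beta}-x^*\|\ge\delta\big)=0.$$

(ii) *Suppose $d\ge3$ and $\sum_k\mu_k/(k+1)<\infty$. For every $\delta>0$ there are $\varepsilon$ and $T$ such that, with $f_k=\tilde\Phi_T(\cdot,\mu_k)$ or $f_k=\Phi_T$,*
$$\limsup_{c\uparrow1}\limsup_{\beta\to\infty}\mathbb P\big(\Phi_T(x_\infty^{c,\beta})\le\varepsilon T/4\big)\le\delta .$$

*Proof.* The functions in (ii) are convex with a unique minimizer, so their level sets are also null.

Fix $c\in(0,1]$. We first show that Algorithm 1 a.s. has no ties. Given nonzero multipliers and a fixed sequence $J_0,\dots,J_{k-1}$, the configuration at time $k$ is an invertible linear image of the initial one. Configurations with $f_k(x^i)=f_k(x^j)$ for some $i\ne j$ form a null set, by Fubini's theorem. There are finitely many index sequences for each $k$, so the claim follows from Assumption 1.

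In the absence of ties, induction shows that each iterate of (1.1) converges to the corresponding iterate of Algorithm 1 as $\beta\to\infty$. For $c<1$, the bound (4.1) is summable and independent of $\beta$. Thus $x_\infty^{c,\beta}\to x_\infty^{c,\infty}$ a.s. Both events in the theorem are defined by closed sets, so it suffices to treat $\beta=\infty$.

(i) Write $F_k^c$ for the best value with parameter $c$. Since there are no ties at $c=1$, we have $F_k^c\to F_k^1$ a.s. as $c\uparrow1$, for each $k$. Also $f(x_\infty^{c,\infty})\le F_k^c$, and $F_k^1\to f(x^*)$ a.s. Hence $x_\infty^{c,\infty}\to x^*$ in probability.

(ii) Choose $D$ such that the data are $D$-regular with probability at least $1-\delta/3$. Condition on such data, and take $\varepsilon$ from Theorem 5.3. Put $\theta=-\log c$ and $n=\lceil M/\theta^2\rceil$. The logarithmic widths are now $S_l^k-\theta k$. Kolmogorov's inequality on the blocks $[2^in,2^{i+1}n]$ gives
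$$\mathbb P\big(S_l^k>\theta k/2\text{ for some }l\text{ and some }k\ge n\big)\le C/M.$$
Fix $M$ with $C/M\le\delta/3$. Outside this event,
$$\|x_\infty^{c,\infty}-z^n\|_\infty\le D\sum_{k>n}e^{-\theta k/2},$$
and the right side tends to zero as $c\uparrow1$. It remains to bound the probability of $H=\{\Phi_T(z^n)\le\varepsilon T/2\}$.

The event $H$ is determined by $dn$ multipliers. Let $\phi_c$ be the density of $cA$, and let $\mathbb P_c$ be the corresponding law of the multipliers. The Gaussian integral $\int\phi_c^2/\phi_1$ is smooth in $c$ near $1$, where it takes its minimum value $1$. It is therefore at most $1+C\theta^2$. For $c$ near $1$, the Cauchy–Schwarz inequality gives
$$\mathbb P_c(H)\le(1+C\theta^2)^{dn/2}\,\mathbb P_1(H)^{1/2}\le e^{Cd(M+1)}\,\mathbb P_1(H)^{1/2}.$$
By (5.5), the last expression is at most $\delta/3$ for large $T$, uniformly in $n$. ∎

## 6 Examples

The following examples are consequences of the theorems, not numerical experiments. Take $\gamma=1$ and $\zeta=(2e^{\gamma_E})^{1/2}\approx1.887$, where $\gamma_E$ is Euler's constant. A standard normal variable $Z$ has $\mathbb E\log|Z|=-(\gamma_E+\log2)/2$, so $\chi=0$.

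**Example 6.1.** The first test function in [1] is
$$f(x)=\frac1d\sum_{l=1}^d\big(|x_l|-10\cos(2\pi x_l)+10\big).$$
It is separable, so a point that is optimal along every coordinate line is the global minimizer. By Theorem 5.2(ii), two particles solve this problem in every dimension, with any schedule or without smoothing.

**Example 6.2.** For $d=3$, problem (2.1) reads
$$\min_x\ |x_1-x_2|+|x_1-x_3|+|x_2-x_3|+\varepsilon|x_1-T|.$$
With $\mu_k=(\log(k+3))^{-a}$ and $a>0$, it is solved for all $\varepsilon$ and $T$ if and only if $a\le1$. With the schedule $\mu_k=(1+k)^{-2}$ used in [1], no fixed swarm size solves all of these problems.

## 7 Conclusions

Smoothing changes what a fixed SICBO swarm can solve. At zero temperature, exact convergence requires critical noise. In dimensions one and two, critical noise alone solves every continuous coercive problem. From dimension three on, even convex problems require smoothing, and $\sum_k\mu_k/(k+1)=\infty$ is the exact condition on the schedule.

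These results concern solvability rather than efficiency, and the critical curve lies outside the mean-square consensus region of [1]. Theorem 5.6 is an iterated limit, and we have not quantified how large $\beta$ must be.

## References

1. J. Wei, W. Bian, Smoothing iterative consensus-based optimization algorithm for nonsmooth nonconvex optimization problems with global optimality, arXiv:2501.07401.
2. R. Pinnau, C. Totzeck, O. Tse, S. Martin, A consensus-based model for global optimization and its mean-field limit, *Math. Models Methods Appl. Sci.* 27 (2017).
3. J. A. Carrillo, S. Jin, L. Li, Y. Zhu, A consensus-based global optimization method for high dimensional machine learning problems, *ESAIM Control Optim. Calc. Var.* 27 (2021).
4. S.-Y. Ha, S. Jin, D. Kim, Convergence and error estimates for time-discrete consensus-based optimization algorithms, *Numer. Math.* 147 (2021).
5. D. Ko, S.-Y. Ha, S. Jin, D. Kim, Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises, arXiv:2107.14383.
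6. J. Byeon, S.-Y. Ha, J.-H. Won, Discrete consensus-based optimization, arXiv:2403.03430.
7. S. Göttlich, J. Heieck, A. Neuenkirch, Exponential stability of finite-$N$ consensus-based optimization, arXiv:2510.19565.
8. M. Herty, H. Huang, H. Kouhkouh, Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces, arXiv:2608.23066.
9. M. Fornasier, T. Klock, K. Riedl, Consensus-based optimization methods converge globally, *SIAM J. Optim.* 34 (2024).
10. S. Bonandin, K. Riedl, S. Veneruso, Exploiting structure with anisotropic consensus-based optimization, arXiv:2607.10205.
11. P. Bianchi, R.-A. Dragomir, V. Priser, Consensus-based optimization beyond finite-time analysis, arXiv:2509.12907.
12. M. Fornasier, H. Huang, J. Klemenc, G. Malaspina, From consensus-based optimization to evolution strategies: proof of global convergence, arXiv:2602.11677.
13. X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, *Math. Program.* 134 (2012).
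14. T. G. Kolda, R. M. Lewis, V. Torczon, Optimization by direct search: new perspectives on some classical and modern methods, *SIAM Rev.* 45 (2003).
15. R. Garmanjani, L. N. Vicente, Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization, *IMA J. Numer. Anal.* 33 (2013).
16. X. Chen, C. T. Kelley, F. Xu, Z. Zhang, A smoothing direct search method for Monte Carlo-based bound constrained composite nonsmooth optimization, *SIAM J. Sci. Comput.* 40 (2018).
17. G. Rudolph, Self-adaptive mutations may lead to premature convergence, *IEEE Trans. Evol. Comput.* 5 (2001).
18. T. Glasmachers, Global convergence of the (1+1) evolution strategy, arXiv:1706.02887.
19. B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.* 13 (1988).
20. W. Bian, X. Chen, Worst-case complexity of smoothing quadratic regularization methods for non-Lipschitzian optimization, *SIAM J. Optim.* 23 (2013).
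21. R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
22. V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.
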